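# A Short Proof of the Pareto H-Eigenvalue Inclusion Intervals for Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Wang and Hou proved two inclusion theorems for the Pareto H-eigenvalues of a real tensor of order $m\ge2$ and dimension $n\ge2$. We give short, self-contained proofs of both. The two families of sets in their main theorem are the $1\times1$ and $2\times2$ instances of one inequality, which follows from Cramer's rule. The same proof applies to principal minors of every size and gives a set that is contained in theirs, sometimes strictly. Their S-type theorem follows from one substitution. For tensors with positive diagonal, this substitution also gives a test for strict semi-positivity, and for strict copositivity when the negative part is symmetric.

**Key words:** *tensor eigenvalue complementarity problems, Pareto H-eigenvalues, inclusion intervals, Cramer's rule, strict copositivity*

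**Mathematics Subject Classification:** *15A18, 15A69, 90C33*

## 1 Introduction

Throughout, $m,n\ge2$, $N=\{1,\dots,n\}$, and $\mathcal A=(a_{i_1\cdots i_m})\in\mathbb R^{[m,n]}$ is a real tensor of order $m$ and dimension $n$. For $x\in\mathbb R^n$, write $x^{[m-1]}=(x_1^{m-1},\dots,x_n^{m-1})^\top$ and

$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^\top\mathcal Ax^{m-1}.$$

**Definition 1.1.** A pair $(\lambda,x)\in\mathbb R\times(\mathbb R^n_+\setminus\{0\})$ is a *Pareto H-eigenpair* of $\mathcal A$ if

$$0\le x\perp(\lambda x^{[m-1]}-\mathcal Ax^{m-1})\ge0.$$

The set of all such $\lambda$ is denoted by $\sigma(\mathcal A)$.

This notion is due to Seeger [8] for matrices, and to Ling, He and Qi [5] and Song and Qi [10] for tensors. The smallest case already shows how our proof will go.

**Example 1.2.** Let $m=n=2$. If both entries of $x$ are positive, then $\lambda$ is a root of the characteristic polynomial of the matrix. If only $x_p$ is positive, then $\lambda=a_{pp}$. Either way, $\lambda$ is a root of the characteristic polynomial of the principal submatrix on the support of $x$.

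Inclusion sets for $\sigma(\mathcal A)$ were given by Xu and Huang [13]. Wang, Wang and Hou [12] then obtained a set $Q(\mathcal A)$ that needs no choice of a subset of $N$, together with an S-type set $M^S(\mathcal A)$. Both have predecessors for ordinary eigenvalues. The determinantal inequality in $Q(\mathcal A)$ goes back to Melman [6] for matrices, and to Huang, Wang, Xu and Cui [3] and Zhao and Sang [14] for tensors. The model for $M^S(\mathcal A)$ is the set of Li, Jiao and Li [4]. Related recent work treats matrices and matrix pairs [2, 7] and Pareto Z-eigenvalues [9].

The proof in [12] that $\sigma(\mathcal A)\subseteq Q(\mathcal A)$ consists of two separate arguments: an elimination when a second coordinate of $x$ is positive, and a one-row bound when it is zero. The S-type theorem takes three further cases there, as it does in [4].

We replace the two arguments for $Q(\mathcal A)$ by one. Choose some indices, discard those where $x$ vanishes, and apply Cramer's rule to the remaining equations. For the S-type theorem we substitute one inequality into another, so that no coordinate has to be cancelled and zero coordinates need no separate argument.

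The ingredients are classical. The use of a largest coordinate is Geršgorin's [1], and restriction to the support is standard for Pareto eigenvalues [8, 10]. For two equations, Cramer's rule is the elimination used in [3, 6, 12, 14]. Our contribution is to combine these so that the separate arguments become unnecessary. No result from these papers is assumed.

Section 2 fixes notation and records the one estimate we need. Section 3 proves the inclusion theorems. Section 4 treats semi-positivity and copositivity.

## 2 Preliminary

For $S\subseteq N$, let $\triangle^S=S^{m-1}$. For $\alpha=(i_2,\dots,i_m)\in\triangle^N$, put

$$a_{i\alpha}=a_{ii_2\cdots i_m},\qquad x^\alpha=x_{i_2}\cdots x_{i_m}.$$

We abbreviate $\mathbf j=(j,\dots,j)\in\triangle^N$ and $a_{ij}=a_{ij\cdots j}$. For $L\subseteq N$, let $A_L$ be the matrix $(a_{ij})_{i,j\in L}$.

With $[a]_\pm=\max\{0,\pm a\}$ and $T\subseteq\triangle^N$, define

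$$r_i(T)_\pm=\sum_{\alpha\in T}[a_{i\alpha}]_\pm,\qquad R_i(T)=\max\{r_i(T)_+,\,r_i(T)_-\}.$$

For $i\ne j$, set

$$J_i=\triangle^N\setminus\{\mathbf i\},\qquad J_{ij}=\triangle^N\setminus\{\mathbf i,\mathbf j\},\qquad D_{ij}=\triangle^{N\setminus\{j\}}\setminus\{\mathbf i\}.$$

The quantities $r_i(\mathcal A)_\pm$, $r_i^j(\mathcal A)_\pm$ and $\delta_i^j(\mathcal A)_\pm$ of [12] are $r_i(J_i)_\pm$, $r_i(J_{ij})_\pm$ and $r_i(D_{ij})_\pm$, respectively.

Two nonnegative vectors are orthogonal only if their supports are disjoint. Hence every Pareto H-eigenpair satisfies

$$\lambda x_i^{m-1}=\sum_{\alpha\in\triangle^N}a_{i\alpha}x^\alpha\qquad\text{whenever }x_i>0. \tag{2.1}$$

By homogeneity we may scale $x$ so that its largest coordinate is $1$. Then every $x^\alpha$ lies in $[0,1]$.

**Lemma 2.1.** *If $t\ge0$ and $0\le x^\alpha\le t$ for all $\alpha\in T$, then $\big|\sum_{\alpha\in T}a_{i\alpha}x^\alpha\big|\le tR_i(T)$.*

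*Proof.* The sum lies between $-t\,r_i(T)_-$ and $t\,r_i(T)_+$. □

We use Cramer's rule in the form given by $\operatorname{adj}(M)M=(\det M)I$. If $My=s$ for a square matrix $M$, singular or not, then

$$y_p\det M=\sum_iC_{ip}s_i,$$

where $C_{ip}$ is the $(i,p)$ cofactor of $M$. The cofactor of a $1\times1$ matrix is $1$.

## 3 Pareto H-Eigenvalue Inclusion Intervals

We begin with the main theorem of [12].

**Theorem 3.1** (Theorem 3.1 of [12])**.** *For every $\mathcal A\in\mathbb R^{[m,n]}$,*

$$\sigma(\mathcal A)\subseteq Q(\mathcal A)=\bigcup_{i\in N}\ \bigcap_{j\ne i}\big(U_{i,j}(\mathcal A)\cup V_{i,j}(\mathcal A)\big),$$

*where*

$$\begin{aligned}
U_{i,j}(\mathcal A)&=\big\{z\in\mathbb R:\ |(z-a_{ii})(z-a_{jj})-a_{ij}a_{ji}|\le|z-a_{jj}|\,R_i(J_{ij})+|a_{ij}|\,R_j(J_{ij})\big\},\\
V_{i,j}(\mathcal A)&=\big\{z\in\mathbb R:\ |z-a_{ii}|\le R_i(D_{ij})\big\}.
\end{aligned}$$

*Proof.* Let $(\lambda,x)$ be a Pareto H-eigenpair with $x_p=\max_kx_k=1$, and let $K\subseteq N$ contain $p$. Put

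$$L=\{j\in K:x_j>0\},\qquad y=(x_j^{m-1})_{j\in L}.$$

Let $T$ consist of the tuples with no index in $K\setminus L$, other than the tuples $\mathbf j$ with $j\in L$. Monomials with an index in $K\setminus L$ vanish, so the equations (2.1) for $i\in L$ read

$$(\lambda I-A_L)\,y=s,\qquad s_i=\sum_{\alpha\in T}a_{i\alpha}x^\alpha .$$

Since $y_p=1$, Cramer's rule and Lemma 2.1 give

$$|\det(\lambda I-A_L)|=\Big|\sum_{i\in L}C_{ip}s_i\Big|\le\sum_{i\in L}|C_{ip}|\,R_i(T), \tag{3.1}$$

where the $C_{ip}$ are cofactors of $\lambda I-A_L$.

For $K=\{p,q\}$ with any $q\ne p$, this is the assertion. Indeed, (3.1) is the inequality defining $V_{p,q}(\mathcal A)$ when $L=\{p\}$, where $T=D_{pq}$ and $C_{pp}=1$. It is the inequality defining $U_{p,q}(\mathcal A)$ when $L=\{p,q\}$, where $T=J_{pq}$, $C_{pp}=\lambda-a_{qq}$ and $C_{qp}=a_{pq}$. □

We turn to the S-type set. For a nonempty proper subset $S$ of $N$, let $\overline S=N\setminus S$. For $i\in S$ and $j\in\overline S$, define

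$$M^S_{i,j}(\mathcal A)=\big\{z\in\mathbb R:\ |z-a_{ii}|\big(|z-a_{jj}|-R_j(J_j\setminus\triangle^S)\big)\le R_i(J_i)\,R_j(\triangle^S)\big\}.$$

As in the proof in [12], the diagonal entry of row $j$ is left out of the sum over the complement of $\triangle^S$. Including it could only enlarge the set.

**Theorem 3.2** (Theorem 3.2 of [12])**.** *For every $\mathcal A\in\mathbb R^{[m,n]}$ and every nonempty proper subset $S$ of $N$,*

$$\sigma(\mathcal A)\subseteq M^S(\mathcal A)=\bigcup_{i\in S,\ j\in\overline S}M^S_{i,j}(\mathcal A)\ \cup\bigcup_{i\in\overline S,\ j\in S}M^{\overline S}_{i,j}(\mathcal A).$$

*Proof.* Let $(\lambda,x)$ be a Pareto H-eigenpair with $x_p=\max_kx_k=1$. The statement is symmetric in $S$ and $\overline S$, so assume $p\in\overline S$. Choose $q\in S$ with $x_q$ largest and put $t=x_q^{m-1}$. Then $x^\alpha\le t$ on $\triangle^S$. By (2.1) and Lemma 2.1,

$$|\lambda-a_{pp}|-R_p(J_p\setminus\triangle^S)\le t\,R_p(\triangle^S),\qquad |\lambda-a_{qq}|\,t\le R_q(J_q),$$

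the second inequality being trivial if $t=0$. Multiply the first by $|\lambda-a_{qq}|$ and substitute the second. This gives $\lambda\in M^S_{q,p}(\mathcal A)$. □

The size of $K$ played no role in (3.1), so the first proof gives more than Theorem 3.1. For $p\in L\subseteq K\subseteq N$, define $T$ as in that proof, and let $C_{ip}(z)$ be the cofactors of $zI-A_L$. Put

$$W_p^{K,L}(\mathcal A)=\Big\{z\in\mathbb R:\ |\det(zI-A_L)|\le\sum_{i\in L}|C_{ip}(z)|\,R_i(T)\Big\}.$$

**Corollary 3.3.** *For every $\mathcal A\in\mathbb R^{[m,n]}$,*

$$\sigma(\mathcal A)\subseteq W(\mathcal A):=\bigcup_{p\in N}\ \bigcap_{K:\,p\in K\subseteq N}\ \bigcup_{L:\,p\in L\subseteq K}W_p^{K,L}(\mathcal A)\subseteq Q(\mathcal A).$$

*Proof.* The first inclusion is (3.1). Keeping only the sets $K$ with two elements gives $Q(\mathcal A)$. □

The full set $W(\mathcal A)$ involves exponentially many inequalities, but any selection of the sets $K$ gives a valid inclusion. The next example shows that $W(\mathcal A)$ can be strictly smaller than $Q(\mathcal A)$.

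**Example 3.4.** Let $\mathcal A\in\mathbb R^{[3,3]}$ have $a_{122}=a_{233}=a_{311}=-1$ and no other nonzero entries. The inequalities defining $U_{1,2}$ and $U_{1,3}$ are $z^2\le1$ and $z^2\le|z|$. Also $V_{1,2}=\{0\}$ and $V_{1,3}=[-1,1]$. By cyclic symmetry, $Q(\mathcal A)=[-1,1]$.

For $K=N$, every $R_i(T)$ vanishes, and $\det(zI-A_L)$ equals $z$, $z^2$ or $z^3+1$ according as $|L|=1$, $2$ or $3$. Hence $W(\mathcal A)\subseteq\{-1,0\}$. Both $(-1,(1,1,1)^\top)$ and $(0,(1,0,0)^\top)$ are Pareto H-eigenpairs, so

$$\sigma(\mathcal A)=W(\mathcal A)=\{-1,0\}.$$

## 4 Checking the Strict Copositivity of Tensors

A tensor $\mathcal A$ is *strictly semi-positive* if each nonzero $x\ge0$ has an index $k$ with $x_k>0$ and $(\mathcal Ax^{m-1})_k>0$. It is *strictly copositive* if $\mathcal Ax^m>0$ for each nonzero $x\ge0$. Write $[\mathcal A]_-$ for the entrywise negative part of $\mathcal A$. The substitution in the proof of Theorem 3.2 gives a test for both properties.

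**Theorem 4.1.** *Let $\mathcal A\in\mathbb R^{[m,n]}$ have positive diagonal entries. Suppose that for each $i\in N$ there is a nonempty set $S_i\subseteq N\setminus\{i\}$ such that*

$$a_{jj}\big(a_{ii}-r_i(J_i\setminus\triangle^{S_i})_-\big)>r_i(\triangle^{S_i})_-\;r_j(J_j)_-\qquad\text{for all }j\in S_i. \tag{4.1}$$

*Then $\mathcal A$ is strictly semi-positive. If, in addition, $[\mathcal A]_-$ is symmetric, then $\mathcal A$ is strictly copositive.*

*Proof.* Suppose that some $x\ge0$ with $x_p=\max_kx_k=1$ satisfies $(\mathcal Ax^{m-1})_k\le0$ whenever $x_k>0$. Then

$$a_{kk}x_k^{m-1}\le\sum_{\alpha\in J_k}[a_{k\alpha}]_-\,x^\alpha\qquad\text{for every }k\in N.$$

Choose $q\in S_p$ with $x_q$ largest and put $t=x_q^{m-1}$. Taking $k=p$ and $k=q$ gives

$$a_{pp}-r_p(J_p\setminus\triangle^{S_p})_-\le t\,r_p(\triangle^{S_p})_-,\qquad a_{qq}\,t\le r_q(J_q)_- .$$

Multiplying the first inequality by $a_{qq}$ and substituting the second contradicts (4.1). So $\mathcal A$ is strictly semi-positive.

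For the second claim we use the standard passage from semi-positivity to copositivity for symmetric tensors (see [11]). The tensor $\mathcal B=\operatorname{diag}(a_{11},\dots,a_{nn})-[\mathcal A]_-$ is symmetric and satisfies (4.1), so it is strictly semi-positive. Let $x$ minimize $\mathcal Bx^m$ subject to $x\ge0$ and $\sum_kx_k^m=1$, and let $\mu$ be the minimum. The Lagrange condition in the positive coordinates gives $(\mathcal Bx^{m-1})_k=\mu x_k^{m-1}$ whenever $x_k>0$. Hence $\mu>0$. Since $\mathcal A\ge\mathcal B$ entrywise, $\mathcal A$ is strictly copositive. □

**Remark 4.2.** Taking $S_i=S$ for $i\in\overline S$ and $S_i=\overline S$ for $i\in S$ recovers Theorem 4.3 of [12]. Taking $S_i=\{j\}$ turns (4.1) into

$$a_{jj}\big(a_{ii}-r_i(J_{ij})_-\big)>[a_{ij}]_-[a_{ji}]_-+[a_{ij}]_-\,r_j(J_{ij})_- . \tag{4.2}$$

This is the inequality used in the proof of Theorem 4.2 of [12]. One index $j$ for each $i$ suffices, and the additional hypothesis there involving $\delta_i^j$ is not needed.

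The printed statement of that theorem has $[a_{ji}]_-$ instead of $[a_{ij}]_-$ in the last term of (4.2). The next example shows that this transposition must be corrected.

**Example 4.3.** Let $\mathcal A\in\mathbb R^{[3,2]}$ have

$$a_{111}=1,\qquad a_{222}=7,\qquad a_{122}=a_{212}=a_{221}=-3,$$

and no other nonzero entries. This tensor is symmetric, and $\delta_1^2(\mathcal A)_-=\delta_2^1(\mathcal A)_-=0$. The transposed inequalities read $7>0$ and $1>0$, so the printed hypotheses hold. However, $\mathcal Ax^3=-1$ at $x=(1,1)^\top$. Condition (4.2) fails for $(i,j)=(1,2)$, where it reads $7>18$.

## 5 Conclusion

The main inclusion theorem of [12] follows from one application of Cramer's rule on the support of the eigenvector, and the S-type theorem follows from one substitution. Both are obtained without additional hypotheses. The first argument also yields the set $W(\mathcal A)\subseteq Q(\mathcal A)$, and the second yields the test in Theorem 4.1. It would be useful to know how to choose a few sets $K$ that capture most of the improvement of $W(\mathcal A)$ over $Q(\mathcal A)$.
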